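# Bounded Calibration Error and Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a forecasting rule for the repeated play of a finite game such that:

1. it is deterministic and looks only at past plays, never at payoffs, and
2. if all players use it and choose best responses, the cumulative calibration error of each stays below a constant forever.

The constant is polynomial in the size of the payoff table and independent of its entries. Ties may be broken by a fixed order, or arbitrarily if the game has no duplicate strategies. Hence the empirical distribution of the first $T$ plays is within $O(1/T)$ of the set of correlated equilibria, which is the best possible rate. We also determine, for every game, which correlated equilibria are limits of calibrated learning.

## 1 Introduction

How long must players learn before their behavior resembles an equilibrium? Foster and Vohra (1997) proved that if each player best responds to a calibrated forecast of the others, the empirical distribution of play approaches the set of correlated equilibria (CE). Their theorem gives no rate, and it takes calibration as a hypothesis. They supply two kinds of calibrated forecast. One is deterministic but is tailored to a known equilibrium of a known game. The other serves in every game but is randomized.

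Later work has concentrated on the second kind, which is designed to withstand an adversary. That protection is expensive. Even with two outcomes, an adversary can force a cumulative calibration error of order at least $T^{0.54}$ (Dagan et al. 2025, improving Qiao and Valiant 2021). One can give up calibration and ask only that everyone who best responds have small swap regret. Roth and Shi (2024), Hu and Wu (2024) and Rivkin et al. (2026) follow this route. The last of these papers yields the rate $T^{-1/2}$, up to logarithms, in every finite game. Against an adversary this exponent cannot be improved.

The other players of a game, however, are not adversaries. When all of them follow a suitable rule, cumulative swap regret can be held to $O(\log T)$ (Anagnostides et al. 2022) and even to $O(\sqrt{\log T})$ (Tsuchiya 2026). Those players do not best respond to forecasts. They choose mixed strategies and observe exact expected payoffs, and the guarantee concerns the mixed strategies rather than the plays that occur.

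Here we return to the model of Foster and Vohra, with pure plays and exact best responses. We show that one deterministic rule, used by all players, keeps the cumulative calibration error *bounded* in every game with given strategy sets. The swap regret of the realized play is then bounded too. This strengthens their convergence result in three ways:

- Calibration is a conclusion, obtained without randomization or knowledge of the game.
- The rate is the optimal $1/T$.
- In games without duplicate strategies, no assumption on tie breaking is needed.

We know of no earlier rule for general games that ignores payoffs and has bounded calibration error or bounded swap regret.

The rule can learn about the game only by trying a forecast and watching the reply. Equilibrium probabilities may be irrational, so it must go on experimenting, and an experiment can add a constant to the error. Our main idea is to choose experiments so that, whatever the reply, either the rule learns a great deal or the error can be almost entirely cancelled by the plays that follow.

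Section 2 fixes notation. Section 3 proves the main theorem and a converse that holds for every game. Section 4 shows that the rate is optimal. The Postscript discusses related work, and the Appendix proves a geometric lemma.

## 2 Notation and Definitions

There are $n\ge2$ players. Player $i$ has a finite set $S(i)$ of $m_i\ge2$ strategies and a payoff function $u_i:S\to[0,1]$, where $S=\prod_iS(i)$. Put
$$d=|S|,\qquad N=nd.$$
Then $N\ge8$, $d\le N/2$ and $\sum_im_i\le d$.

A *forecast* of player $i$ is a probability vector $p$ on $S(-i)=\prod_{j\ne i}S(j)$. When discussing player $i$ we write a profile as $(x,y)$, with $x\in S(i)$ and $y\in S(-i)$. For a function $w$ on $S$ let $w(x,p)=\sum_yp(y)w(x,y)$. Let $x\otimes p$ be the measure with weight $p(y)$ at $(x,y)$, and let $\chi(y)$ be the unit vector at $y$. All measures are nonnegative, and $\|\cdot\|$ is the $\ell_1$ norm.

**Definition:** *A deterministic forecasting rule assigns a forecast to each player as a function of the profiles played so far.*

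Each player can evaluate such a rule alone, so there is no umpire and no communication. In round $t$, player $i$ has forecast $p^i_t$ and plays a strategy $s^i_t$ that maximizes $u_i(\cdot,p^i_t)$. Two distinct strategies $x,x'$ of player $i$ are *duplicates* if $u_i(x,\cdot)=u_i(x',\cdot)$.

**Definition:** *The calibration error of player $i$ on a finite set $I$ of rounds is*
$$K_i(I)=\sum_{(x,p)}\Big\|\sum_{t\in I:\ s^i_t=x,\ p^i_t=p}\big(\chi(s^{-i}_t)-p\big)\Big\|.$$

We write $K_i(T)$ when $I=\{1,\dots,T\}$. If the reply is a function of the forecast, then $K_i(T)/T$ is exactly the calibration score of Foster and Vohra. In general it is at least that score. Note that $K_i$ is subadditive over disjoint sets, and that a single round contributes at most 2.

Let $D_T$ be the empirical distribution of the first $T$ profiles. The *swap regret* of player $i$ is
$$R_i(T)=\max_{\Phi:S(i)\to S(i)}\ T\sum_{x,y}D_T(x,y)\big[u_i(\Phi(x),y)-u_i(x,y)\big].$$
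A distribution $D$ is a *correlated equilibrium* if this sum, with $D$ in place of $D_T$, is nonpositive for all $i$ and $\Phi$. The set of these is a nonempty polytope $\pi$.

If $x$ is a best response to $p$, the vector $u_i(\Phi(x),\cdot)-u_i(x,\cdot)$ has entries in $[-1,1]$ and nonpositive inner product with $p$. Grouping rounds by $(x,p)$ gives the inequality behind Theorem 1 of Foster and Vohra:
$$R_i(T)\le K_i(T).\tag{1}$$
Hoffman (1952) showed that the distance from a point to the solution set of a finite consistent system of linear inequalities is at most a constant times the largest violation. So each game $G$ has a constant $H(G)$ with
$$\min_{D\in\pi}\|D_T-D\|\le H(G)\max_iR_i(T)/T.\tag{2}$$

## 3 Bounded Error and Correlated Equilibrium

**Theorem 1** *Fix the strategy sets. There are a deterministic forecasting rule and a constant $C=O(n^2d^3\log d)$ such that the following holds in every game with these strategy sets, when each player best responds to the rule's forecasts.*

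*(a) If each player breaks ties by a fixed ordering of his strategies, then for all $i$ and $T$,*
$$R_i(T)\le K_i(T)\le C\qquad\text{and}\qquad\min_{D\in\pi}\|D_T-D\|\le\frac{H(G)\,C}{T}.$$

*(b) If ties are broken in any way at all, but no player uses two strategies that are duplicates, the same bounds hold with $d^2C$ in place of $C$.*

The rule need not know how ties are broken.

PROOF: By (1) and (2) it suffices to bound $K_i(T)$. We state three lemmas, describe the rule, and then add up the errors.

**Records and books.** Some of the forecasts will be called *probes*. For each player $j$ the rule keeps a nonempty *record* of pairs $(x,q)$, each meaning that $j$ answered the probe $q$ with the strategy $x$. Let $A(j)$ be the set of strategies in his record, and let $A=\prod_jA(j)$.

A *menu* for $j$ assigns to each $x\in A(j)$ a convex combination $q_x$ of probes recorded with $x$. The *bias* of a measure $Z$ on $A$ under this menu is
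$$\beta_j(Z)=\sum_{x\in A(j)}\Big\|\sum_yZ(x,y)\big(\chi(y)-q_x\big)\Big\|.$$

For a list $w=(w_1,\dots,w_n)$ of functions $w_j:S\to[-1,1]$, write $\bar w=\sum_jw_j$. Call $w$ a *book* if
$$w_j(x,q)\le0\ \text{ for every }j\text{ and every }(x,q)\text{ in his record},\qquad \bar w(s)\ge0\ \text{ for all }s\in A.$$
Think of $w_j$ as an outsider's winnings from a bet with player $j$. Each player finds his bet acceptable at his recorded forecasts, yet the outsider cannot lose on $A$. The books form a polytope $W\subseteq[-1,1]^N$. It contains $0$, and it shrinks as the records grow.

The first lemma says that books are the only obstacle to cancelling a bias by further play.

**Lemma 1** *For any measures $b_1,\dots,b_n$ on $A$ there are a measure $M$ on $A$ and a menu for each player such that*
$$\sum_j\beta_j(M+b_j)\le2\max_{w\in W}\sum_j\langle w_j,b_j\rangle.$$

**Proof:** Let $\Gamma_j$ be the convex cone generated by the measures $x\otimes q$ with $(x,q)$ in the record of $j$. Minimize
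$$\sum_j\|M+b_j-\Lambda_j\|=\max_{w\in[-1,1]^N}\sum_j\langle w_j,M+b_j-\Lambda_j\rangle$$
over measures $M$ on $A$ and $\Lambda_j\in\Gamma_j$. For fixed $w$, the infimum of the sum on the right is $\sum_j\langle w_j,b_j\rangle$ if $w$ is a book, and $-\infty$ otherwise. By linear programming duality the minimum is attained and equals $\max_{w\in W}\sum_j\langle w_j,b_j\rangle$.

At a minimizer write $\Lambda_j(x,\cdot)=a_xq_x$, where $a_x\ge0$ and $(q_x)$ is a menu. If $a_x=0$, any probe recorded with $x$ serves as $q_x$. Put $Z=M+b_j$. The mass of $Z(x,\cdot)$ differs from $a_x$ by at most $\|Z(x,\cdot)-a_xq_x\|$. Hence $\beta_j(Z)\le2\|Z-\Lambda_j\|$. □

The second lemma selects the experiment.

**Lemma 2** *For every book $c$ there are a player $i$ and a forecast $p^\circ$, supported on $A(-i)=\prod_{j\ne i}A(j)$, such that*
$$0\le\bar c(x,p^\circ)\le n\,c_i(x,p^\circ)\qquad\text{for all }x\in A(i).$$

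**Proof:** The left inequality holds because $c$ is a book. For the right one, put $g_i=nc_i-\bar c$, so that $\sum_ig_i=0$. Suppose no pair $(i,p^\circ)$ works. By the minimax theorem each player $i$ then has a distribution $\mu_i$ on $A(i)$ with $\sum_x\mu_i(x)g_i(x,y)<0$ for all $y\in A(-i)$. Under the product of the $\mu_i$ every $g_i$ has negative expectation, a contradiction. □

The third lemma selects the book. Put
$$\kappa=2N^2,\qquad L=\lceil40\,dN\log_2N\rceil,\qquad\gamma_0=9\kappa2^{-L}.$$
Note that $\gamma_0\le2^{-4d}$. The *width* of a linear function on a polytope is its maximum minus its minimum.

**Lemma 3** *Each nonempty polytope $W\subseteq[-1,1]^N$ can be assigned a point $c(W)\in W$ so that the following hold.*

*(i) If $\varphi$ is affine and nonnegative on $W$, then $\varphi(w)\le\kappa\,\varphi(c(W))$ for all $w\in W$.*

*(ii) Let $W_1\supseteq W_2\supseteq\cdots$ be such polytopes and let $J$ be a set of indices. For $k\in J$ let $\ell_k$ be linear, with $|\ell_k|\le1$ on the cube and*
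$$\ell_k\le\ell_k(c(W_k))+2^{-k}\quad\text{on }W_{k+1}.$$
*Let $\gamma_k$ be $2^{-k}$ plus the width of $\ell_k$ on $W_k$. Then at most $16NL$ indices $k\in J$ have $\gamma_k>\gamma_0$, and*
$$\sum_{k\in J:\ \gamma_k\le\gamma_0}\gamma_k^{1/(4d)}\le N^{-5}.$$

**Proof:** See the Appendix.

**The rule.** All choices below are made by conventions fixed in advance.

Call a forecast of player $j$ *fresh* if it is not a linear combination of fewer than $d/m_j$ of his earlier probes, counting all probes since round 1. Only finitely many proper subspaces are excluded, so fresh forecasts are dense in the simplex. Every probe will be fresh. Hence any $d/m_j$ probes of player $j$ are linearly independent.

Play is divided into *epochs*. In the first round of an epoch the records are erased, each player gets a fresh probe, and the replies are recorded. The epoch continues with stages $k=1,2,\dots$.

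Except when he is getting a new probe, a player always has an *intended* strategy. If anyone departs from his intended strategy we call the round a *surprise*, and a new epoch begins in the next round.

In stage $k$, let $W$ be the current set of books, $c=c(W)$ and $\delta=2^{-k}$.

*Step 1.* Let $b(a)=1/(\bar c(a)+\delta)$ for $a\in A$. Apply Lemma 1 with every $b_j=b$. This gives a measure $Y_0\ge b$, namely $b$ plus the measure in the lemma, and menus that we call the *first menus*. By Lemma 3(i), $\bar w(a)b(a)\le\kappa$ for every book $w$ and every $a\in A$. So under the first menus
$$\beta_j(Y_0)\le2\kappa d\qquad\text{for all }j.\tag{3}$$

*Step 2.* Take $i$ and $p^\circ$ from Lemma 2. Choose a fresh $p$ with $\|p-p^\circ\|\le\delta$, and choose $y$ with $p^\circ(y)\ge1/d$. One round is now played. Player $i$ gets the probe $p$. Each $j\ne i$ is intended to play $y_j$, and forecasts the corresponding entry of his first menu. Let $x$ be the reply of player $i$.

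*Step 3.* If $x\notin A(i)$, go to Step 5. Otherwise put
$$\ell(w)=w_i(x,p^\circ),\qquad\omega=\text{the width of }\ell\text{ on }W,\qquad\gamma=\omega+\delta.$$
If $\gamma>\gamma_0$, go to Step 5.

*Step 4.* We extend the round just played to a nearly calibrated *block* of rounds. Put
$$s=(x,y),\qquad Y=(\bar c(s)+\delta)\,Y_0,\qquad P=d\,(x\otimes p^\circ).$$
Then $Y(s)\ge1$ and $P(s)\ge1$. Apply Lemma 1 with $b_i=0$ and $b_j=P$ for $j\ne i$, obtaining a measure $M$ and *second menus*.

The block is built from at most $3d$ *types* of round, listed below. In each type $a\in A$ is the intended profile, and a player $j$ who uses a menu forecasts its entry for $a_j$.

| Type | Weight | Player $i$ uses | The others use |
|---|---|---|---|
| $(1,a)$ | $Y(a)$ | first menu | first menus |
| $(2,a)$ | $M(a)$ | second menu | second menus |
| $(3,a)$ with $a_i=x$ | $P(a)$ | $p$ | second menus |

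Let $z$ be the vector of weights and let $Q=\lfloor\gamma^{-1/(4d)}\rfloor\ge2$. By Dirichlet's theorem on simultaneous approximation, there is an integer $h$ with $1\le h\le Q^{3d}$ such that every coordinate of $hz$ is within $1/Q$ of an integer. Let $z'$ be the vector of these integers. It is nonnegative, and it is at least 1 at the types $(1,s)$ and $(3,s)$.

Take $z'_\tau$ copies of each type $\tau$. Give the $r$-th copy the key $r/z'_\tau$, and list all copies in order of increasing key. Move the first copy of $(1,s)$ to position one and the first copy of $(3,s)$ to position two. Then exchange the forecasts of player $i$ in these two positions.

The first entry of the list is now exactly the round played in Step 2. The rest of the list prescribes the forecasts and intended profiles of the following rounds.

*Step 5.* Add $(x,p)$ to the record of player $i$ and begin the next stage.

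This defines forecasts after every history, with no reference to payoffs. The reason for Step 1 is that the other players need forecasts in Step 2 before $x$ is known. The weights $b$ make the first menus suitable for every $x\in A(i)$ at once.

**The error of a block.** Since $0$ and $c$ are books, $\ell(c)\le\omega$ and $-\ell(w)\le\omega$ for all $w\in W$. Lemma 2 therefore gives $\bar c(x,p^\circ)\le n\omega$. Because $\bar c\ge0$ on $A$ and $p^\circ(y)\ge1/d$, it follows that $\bar c(s)\le N\omega$. By (3), under the first menus,
$$\beta_j(Y)\le2\kappa dN\gamma.\tag{4}$$

Next, Lemma 3(i) shows that every book $w$ satisfies
$$\sum_{j\ne i}w_j(x,p^\circ)=\bar w(x,p^\circ)-\ell(w)\le\kappa\,\bar c(x,p^\circ)+\omega\le(\kappa n+1)\,\omega.$$
So under the second menus,
$$\beta_i(M)+\sum_{j\ne i}\beta_j(M+P)\le2d(\kappa n+1)\gamma.\tag{5}$$

For a real vector $v$ indexed by types, define $E_j(v)$ by the formula for $K_j$, with the term of type $\tau$ multiplied by $v_\tau$. Then $E_j$ is a seminorm and $E_j(v)\le2\|v\|$. The triangle inequality gives
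$$E_i(z)\le\beta_i(Y)+\beta_i(M)+d\,\|p^\circ-p\|,\qquad E_j(z)\le\beta_j(Y)+\beta_j(M+P)\quad(j\ne i).$$
With (4) and (5) we obtain, for every player $j$,
$$E_j(z)\le(2\kappa dN+2\kappa N+3d)\,\gamma\le3N^4\gamma.$$
Now $h\gamma\le\gamma^{1/4}\le\gamma^{1/(4d)}$ and $1/Q\le2\gamma^{1/(4d)}$. Hence
$$E_j(z')\le hE_j(z)+6d/Q\le(3N^4+12d)\,\gamma^{1/(4d)}\le N^5\gamma^{1/(4d)}.\tag{6}$$

The first two rounds of the block have the same profile $s$. So the exchange of forecasts does not affect anyone's error on a set containing both. Thus (6) bounds the calibration error of a block completed without surprise.

Consider next an initial segment of the block, played without surprise. If it has at least two rounds, it consists of an initial segment of the sorted list together with the two moved copies. Let $\theta\in[0,1]$ be the last key in that segment of the sorted list, or $0$ if it is empty. That segment contains between $\theta z'_\tau-1$ and $\theta z'_\tau$ copies of $\tau$. The moved copies can only raise a count from 0 to 1. So every count is within 1 of $\theta z'_\tau$, and the error is at most
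$$E_j(z')+6d.\tag{7}$$
This bound also holds, trivially, for a segment of one round.

**The error of an epoch.** Let $W_k$ be the set of books at stage $k$. If the epoch is interrupted in stage $k$, define $W_{k+1}$ as though Step 5 had been carried out. Let $J$ be the set of stages in which Step 3 finds $x\in A(i)$.

For $k\in J$ and $w\in W_{k+1}$ we have $w_i(x,p)\le0$, so $\ell(w)\le\delta$. Lemma 2 gives $\ell(c)\ge0$. Thus $\ell\le\ell(c)+2^{-k}$ on $W_{k+1}$, and Lemma 3(ii) applies.

Up to any time, the rounds of the epoch fall into three groups:

- The opening round and at most one surprise contribute at most 4.
- The stages that skip Step 4 last one round each. At most $d$ of them reveal a new strategy, and at most $16NL$ have $\gamma>\gamma_0$. They contribute at most $2d+32NL$.
- The blocks, of which only the last can be unfinished, contribute at most $1+6d$ by (6), (7) and Lemma 3(ii).

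So each player's error within one epoch is at most
$$32NL+8d+5\le33NL=:C.$$
Since $n\le d$, we have $C=O(n^2d^3\log d)$.

**The number of epochs.** This is the only step that uses the game. Whenever player $j$ is intended to play $x$, his forecast $q$ is a convex combination, with positive weights, of probes from the current epoch that he answered with $x$.

In case (a), the forecasts that he answers with $x$ are described by linear inequalities, some strict and some weak. They form a convex set. Hence there is never a surprise, and there is only one epoch.

In case (b), suppose he plays $x'\ne x$. The vector $u_j(x,\cdot)-u_j(x',\cdot)$ is nonzero, because he has used both strategies. Its inner product with each of the probes making up $q$ is nonnegative, and its inner product with $q$ is nonpositive. So it is orthogonal to each of these probes.

Thus every epoch that ends contains a probe orthogonal to a nonzero vector of this form. By freshness, fewer than $d/m_j$ probes of player $j$ are orthogonal to any one such vector. The number of epochs is therefore at most
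$$1+\sum_j\binom{m_j}{2}\frac d{m_j}\le1+\frac{d^2}2\le d^2.$$
Subadditivity of the error completes the proof. □

Part (b) is false for general calibrated forecasts, as the matching pennies example of Foster and Vohra shows. Its proviso about duplicates cannot be dropped. A completely indifferent player who may break ties freely can produce any sequence, and no deterministic rule is calibrated against all sequences (Oakes 1985).

Foster and Vohra allow the reply to be any fixed function of the forecast, including one that moves among duplicates. In that case a variant of the rule still gives $R_i(T)\le C$ and the rate $1/T$. Whenever the rule prescribes a menu entry for $x$, use instead a single probe recorded with $x$. There is then no surprise. Each play is a best response to the originally prescribed forecast as well, so (1) applies to the prescribed forecasts, whose error is at most $C$. We do not claim that the substituted forecasts have bounded error.

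A player also need not trust the others to follow the rule. Theorem 3 of Foster and Vohra provides a randomized scheme whose calibration score tends to zero in probability against any behavior of the opponents.

**Corollary** *There is a forecasting scheme, independent of payoffs, whose calibration score tends to zero in probability against arbitrary opponents, and which satisfies Theorem 1 when all players use it.*

**Proof:** Player $i$ follows the rule until $K_i$ first exceeds $d^2C$, and then switches permanently to the randomized scheme. Under the hypotheses of Theorem 1 nobody switches. In any event the rounds before the switch contribute at most $d^2C+2$ to his cumulative error. If he switches, apply the guarantee of the randomized scheme conditionally on the history up to that point. □

Does bounded error single out special equilibria? Following Foster and Vohra, let $\lambda$ be the set of limits of $D_T$ that can arise when the forecasts are calibrated along the play and each reply is a fixed function of the forecast. The forecasting rule may now depend on the game. They showed that $\lambda=\pi$ for almost every game, and gave a game where equality fails. The next theorem covers all games, and shows that insisting on bounded error removes nothing from $\lambda$.

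**Definition:** *Let $F_i(x)$ be the set of forecasts to which $x$ is a best response. Two distinct strategies $x,x'$ of player $i$ collide if $F_i(x)$ and $F_i(x')$ are the same one-point set.*

**Theorem 2** *In every game, $D\in\lambda$ if and only if $D\in\pi$ and no two colliding strategies both have positive probability under $D$. Every such $D$ can be attained with $K_i(T)\le2d+3$ and $\|D_T-D\|\le(2d+2)/T$ for all $i$ and $T$.*

**Proof:** Inequality (1) gives $\lambda\subseteq\pi$. Two colliding strategies can be played only at their common forecast, so a fixed reply function uses at most one of them.

Conversely, let $D$ satisfy the conditions. For each $k\ge1$, Dirichlet's theorem gives an integer $h_k\ge1$ and a nonnegative integer vector $Z_k$ on $S$ with $\|Z_k-h_kD\|\le2^{-k}$. This vector is nonzero and vanishes wherever $D$ does.

If a strategy $x$ of player $i$ has positive probability, then $D(\cdot\mid x)\in F_i(x)$, because $D\in\pi$. We choose points $q_{x,k}\in F_i(x)$ with
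$$\|q_{x,k}-D(\cdot\mid x)\|\le2^{-k}/h_k,$$
so that no point is assigned to two different strategies of the same player. Treat first the strategies for which $F_i(x)$ is a single point. These points are distinct, since there is no collision. Every other $F_i(x)$ is convex with more than one point, so it has infinitely many points in each neighborhood of $D(\cdot\mid x)$. The remaining choices can be made one at a time, avoiding finitely many points at each step.

Let player $i$ answer $q_{x,k}$ with $x$, and fix any best responses elsewhere. In block $k$ schedule each profile $a$ exactly $Z_k(a)$ times, ordered by keys as in Step 4, with player $i$ forecasting $q_{a_i,k}$.

The weights $h_kD$ have error at most $2^{-k}$. So block $k$ has error at most $3\cdot2^{-k}$. As in (7), stopping inside a block adds at most $2d$. This proves the first bound. In the same way, $TD_T$ is within $1+d$ of some multiple $rD$ of $D$. Comparing masses gives $|r-T|\le1+d$, and the second bound follows. □

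In the exceptional game of Foster and Vohra, the rows $A$ and $B$ collide. Theorem 2 shows that this is the only possible obstruction.

## 4 Hide and Seek and Fictitious Play

Fictitious play is also a deterministic forecasting rule that ignores payoffs. Foster and Vohra observed that it fails to approach the correlated equilibria of Shapley's game. Theorem 1 shows that another rule with the same information approaches them at rate $1/T$, in that game and in all others. We now show that no rule is faster in general, even one that knows the game.

**Definition:** *In hide and seek, each of two players picks one of $m\ge2$ places. Player 1 gets 1 if they pick the same place and 0 otherwise, and $u_2=1-u_1$.*

**Theorem 3** *For every sequence of plays of hide and seek,*
$$R_1(T)+R_2(T)\ge\frac1m\min_{v\in\mathbb Z}|T-m^2v|.$$
*In particular, for infinitely many $T$, some player has $R_i(T)\ge m/5$ and $\min_{D\in\pi}\|D_T-D\|\ge m/(5T)$.*

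**Proof:** Let $Z=TD_T$ be the matrix of counts. Let $a_x$ be the largest entry of row $x$ and $b_y$ the smallest entry of column $y$. Then
$$R_1(T)=\sum_x\big(a_x-Z(x,x)\big),\qquad R_2(T)=\sum_y\big(Z(y,y)-b_y\big).$$
Since $b_y\le Z(x,y)\le a_x$, the integer $v=\max_yb_y$ satisfies $b_y\le v\le a_x$ for all $x$ and $y$. Thus
$$R_1(T)+R_2(T)=\sum_x(a_x-v)+\sum_y(v-b_y),$$
and both sums are nonnegative. From $m\sum_yb_y\le T\le m\sum_xa_x$ we get $|T-m^2v|\le m\,(R_1(T)+R_2(T))$.

When $T\equiv\lfloor m^2/2\rfloor\pmod{m^2}$, the two regrets add up to at least $\lfloor m^2/2\rfloor/m\ge2m/5$. Finally, $R_i(T)\le T\|D_T-D\|$ for every $D\in\pi$. □

By (1), the same lower bound applies to the calibration error of best responding players. So for two players with $m$ strategies each, the best constant in Theorem 1(a) lies between $m/5$ and $O(m^6\log m)$.

## Postscript

Several ingredients of the proof come from earlier work. Books are a version of the arbitrage opportunities of Nau and McCardle (1990). The product distribution in Lemma 2 follows the existence proofs for correlated equilibrium in that paper and in Hart and Schmeidler (1989). Papadimitriou and Roughgarden (2008) turned those proofs into a cutting-plane method on the dual variables.

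The closest work on learning a game from replies is that of Goldberg and Marmolejo-Cossío (2018) and Alanqary et al. (2026). The former use convex hulls of best response queries, as our menus do, to compute approximate Nash equilibria. Their query bounds grow with the precision. The latter use cutting planes to let a moderator make recommendations with regret logarithmic in $T$. In Theorem 1 every experiment is itself a forecast that is scored, and infinitely many experiments have a finite total cost.

Lemma 3 combines two centroid methods of Gollapudi et al. (2021), and uses the volume of an enlarged set as in Liu, Paes Leme and Schneider (2021). Cai et al. (2026) and Gupta et al. (2026) give sharper bounds on the total distance from the cuts to one fixed point. We need to sum a small power of the widths, so we include a proof.

Kakade and Foster (2008) and Foster and Hart (2018) obtain deterministic forecasts by weakening calibration, and reach approximate Nash equilibria with smoothed responses. Liu, Farina and Ozdaglar (2026) and Abbadi, Laraki and Mertikopoulos (2026) obtain bounded *external* regret with mixed strategies, which leads to coarse correlated equilibrium. The latter ask whether swap regret can be bounded too. Theorem 1 shows that it can when players observe one another's plays. The rules in those two papers are much simpler than ours, and their constants are much smaller.

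Three questions remain. Our constant is polynomial in the size of the payoff table, and so exponential in the number of players, and we do not know whether this is necessary. We have not shown that the rule can be computed efficiently. Finally, Theorem 1 gives convergence to the set $\pi$, and we do not know whether convergence to a single point can be added.

## Appendix

We prove Lemma 3 using two classical facts about the centroid $g$ of a compact convex set in $\mathbb R^N$, taken within its affine hull. Both can be found in Grünbaum (1960).

- (Minkowski) If $w$ lies in the set, so does $g+(g-w)/N$.
- (Grünbaum) If the set has interior points, every closed half-space containing $g$ contains at least the fraction $1/e$ of its volume.

Let $U=[-1,1]^N$ and $\varepsilon=2^{-L}$. Let $g$ be the centroid of $W$. The centroid of $W+\varepsilon U$ can be written as $g'+\varepsilon u$ with $g'\in W$ and $u\in U$. Define
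$$c=c(W)=\Big(1-\frac1N\Big)g'+\frac1N\,g.$$

If $\varphi$ is affine and nonnegative on $W$, Minkowski's fact gives
$$\varphi(w)\le(N+1)\varphi(g)\le N(N+1)\varphi(c)\le\kappa\,\varphi(c).\tag{8}$$
This proves (i). For (ii) we first measure the effect of one cut.

**Lemma 4** *Let $\ell$ be linear with $|\ell|\le1$ on $U$. Let $\eta>0$, and suppose the width $\omega$ of $\ell$ on $W$ is at least $8\kappa\eta$. If $\ell\le\ell(c)+\eta$ on a polytope $W'\subseteq W$, then*
$$\operatorname{vol}(W'+\eta U)\le(1-\alpha)\operatorname{vol}(W+\eta U)$$
*with $\alpha=(4\kappa)^{-N}$. If $\eta=\varepsilon$, this holds with $\alpha=1/11$.*

**Proof:** Put $V=W+\eta U$. On $W'+\eta U$ we have $\ell\le\ell(c)+2\eta$. So it suffices to find a fraction $\alpha$ of $V$ on which $\ell$ exceeds this value.

Let $w^*$ maximize $\ell$ on $W$. Applying (8) to $\varphi=\ell(w^*)-\ell$ gives
$$\ell(w^*)-\ell(g)\ge\frac\omega{N+1},\qquad\ell(w^*)-\ell(c)\ge\frac\omega\kappa.$$

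The set $w^*+(V-w^*)/(4\kappa)$ lies in $V$ and has the fraction $(4\kappa)^{-N}$ of its volume. On this set,
$$\ell\ge\ell(w^*)-\frac{\omega+\eta}{4\kappa}\ge\ell(c)+\frac\omega{2\kappa}\ge\ell(c)+4\eta.$$

Now let $\eta=\varepsilon$, and let $V^+$ be the part of $V$ where $\ell\ge\ell(g'+\varepsilon u)$. The set $(1-1/N)V^++w^*/N$ lies in $V$. By Grünbaum's inequality it has at least the fraction $(1-1/N)^N/e\ge1/11$ of the volume. On this set,
$$\ell\ge\Big(1-\frac1N\Big)\ell(g')-\varepsilon+\frac1N\Big(\ell(g)+\frac\omega{N+1}\Big)\ge\ell(c)-\varepsilon+\frac\omega\kappa\ge\ell(c)+7\varepsilon.\qquad\square$$

Fix an integer $r\ge1$ and put $\eta=2^{-r}$. We count the indices $k\in J$ with $\gamma_k>9\kappa\eta$. Fewer than $r$ of them have $2^{-k}>\eta$. For each of the others the width is at least $8\kappa\eta$, so Lemma 4 applies to $W_k$ and $W_{k+1}$.

The volume of $W_k+\eta U$ is nonincreasing in $k$ and lies between $(2\eta)^N$ and $4^N$. The count is therefore at most
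$$r+\alpha^{-1}N(r+1)\ln2\le r+1.4\,\alpha^{-1}Nr.$$
For $r=L$ we may take $\alpha=1/11$, and the count is at most $16NL$. This is the first claim of (ii).

For general $r$ the count is at most $2Nr(4\kappa)^N\le2rN^{3N+1}$, since $4\kappa\le N^3$. Each index with $\gamma_k\le\gamma_0$ satisfies $9\kappa2^{-r-1}<\gamma_k\le9\kappa2^{-r}$ for some $r\ge L$. Also $(9\kappa)^{1/(4d)}\le N$. Hence
$$\sum_{k\in J:\ \gamma_k\le\gamma_0}\gamma_k^{1/(4d)}\le2N^{3N+2}\sum_{r\ge L}(r+1)\,2^{-r/(4d)}.$$
We have $r+1\le12d\cdot2^{r/(8d)}$ and
$$\sum_{r\ge L}2^{-r/(8d)}\le16d\cdot2^{-L/(8d)}\le16d\,N^{-5N}.$$
So the sum over $k$ is at most $384\,d^2N^{2-2N}\le96\,N^{4-2N}\le N^{-5}$, because $N\ge8$. This proves Lemma 3. □
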